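# The Covariance Floor of Adaptive Random Forests: Positivity, Exact Minima, and Pointwise Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed covariates, the variance of a random forest prediction decreases with the number of trees to a limit called the covariance floor. O'Connell (2026) states that this floor is positive whenever a noisy observation can receive weight. We show that CART forests require a different hypothesis, and we then determine how small their floor can be over all designs. For additive errors with any law $G$ of finite variance, $n$ times the smallest floor converges to $1/I(G)$, where $I(G)$ is the Fisher information. The limit does not depend on the training fraction or the tree hyperparameters, and the corresponding lower bound holds at every $n$. For binary outcomes we find the smallest floor in closed form, for every $n$ and all success probabilities. Finally, for sampled covariates and outcome-adaptive trees with random cut points, we bound the expected floor at every prediction point. When trees are fully grown on $m$ of the $n$ observations, it equals $m/n$ up to logarithmic factors.

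## 1 Introduction

### 1.1 Earlier results and what they leave open

Correlation between trees limits what averaging can achieve in a random forest (Breiman, 2001). O'Connell (2026) studies this limit with the covariates fixed and the outcomes random. His Theorem 1 identifies the limiting variance at a point $x$ with the covariance $C_T(x)$ of two trees. His Theorem 2 asserts that $C_T(x)>0$ if some outcome with positive variance receives weight with positive probability. The proof moves the tree weights outside a covariance over the outcomes. This is valid for outcome-independent weights, but CART chooses its weights from those same outcomes.

Most quantitative lower bounds avoid this dependence. For nonadaptive forests with bounded leaves in dimension $p$, Lin and Jeon (2006) obtain a bound of order $(\log n)^{-(p-1)}$; see also Klusowski (2021). Wager and Athey (2018) and Peng, Coleman and Mentch (2022) treat honest or nonadaptive trees under subsampling.

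The closest result for adaptive trees is due to Chetverikov, Shaikh and Wilhelm (2026). With one continuously distributed covariate, they show that a deep bootstrap forest has unconditional variance bounded away from zero. They also point out the main obstacle: when weights are adaptive, the contribution of one observation can be offset by the others. None of these results determines how far that cancellation can go at a fixed design.

### 1.2 From positivity to the size of the floor

We answer this question in the fixed-design setting of O'Connell (2026). Proposition 1 corrects the positivity statement. Theorems 1 and 2 give lower bounds that hold at every design and every prediction point, and show that CART forests come arbitrarily close to them, asymptotically for additive errors and at each $n$ for binary outcomes.

The lower bound in Theorem 1 is the classical Cramér–Rao inequality for a shift-equivariant statistic. The new part is that CART attains it for every error law, although a tree only computes leaf means and sums of squares. We prove this by building a design on which the forest evaluates a one-step location estimator of the kind studied by Bickel (1975).

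The extremal designs are special, so we also consider sampled covariates. Theorem 3 gives a much larger floor for extremely randomized trees (Geurts, Ernst and Wehenkel, 2006). It holds at every point, in every fixed dimension, and without honesty or smoothness of the regression function.

## 2 Forests with Outcome-Dependent Weights

### 2.1 The tree-generating mechanism

Fix $X=(X_1,\dots,X_n)$ and $x$, with $X_i,x\in\mathbb R^p$. Given $X$, the outcomes $Y_1,\dots,Y_n$ are independent with finite variances.

A tree in a *CART forest* is grown on a uniformly drawn subset of $m$ observations or on a bootstrap sample. At each node, $q$ candidate coordinates are drawn uniformly without replacement. A cut midway between consecutive values of a candidate coordinate is *admissible* if it leaves at least $s$ observations on each side. The tree takes an admissible cut with the smallest residual sum of squares, breaking ties uniformly at random. For binary outcomes this is the Gini rule.

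A node is terminal if its outcomes are all equal, if it has depth $d_{\max}\in\{1,2,\dots,\infty\}$, or if its candidate coordinates offer no admissible cut. Writing $\theta$ for all of the randomization, the prediction $T_\theta(x)=\sum_iW_i(x;\theta)Y_i$ is the mean outcome in the leaf of $x$.

### 2.2 The infinite forest and its variance

The infinite forest is
$$f(Y)=\mathbb E_\theta T_\theta(x)=\sum_i\bar W_i(Y)\,Y_i ,$$
where the weights $\bar W_i(Y)=\mathbb E_\theta W_i(x;\theta)$ are nonnegative and sum to one. Trees are independent given $(X,Y)$. Hence, as in Theorem 1 and Lemma 2 of O'Connell (2026), the average $\hat f_B$ of $B$ trees satisfies
$$C_T(x)=\operatorname{Var}(f\mid X),\qquad \operatorname{Var}(\hat f_B(x)\mid X)=C_T(x)+\tfrac1B\,\mathbb E[\operatorname{Var}_\theta T_\theta(x)\mid X].$$
Every lower bound below therefore applies to any number of trees.

We use two properties of CART. Shifting or negating all outcomes leaves the law of the partition unchanged, so
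$$f(\pm Y+t\mathbf 1)=\pm f(Y)+t\qquad(t\in\mathbb R).\tag{1}$$
Also, that law depends on $Y$ only through finitely many comparisons. Thus $\bar W(Y)$ takes only finitely many values.

## 3 Strict Positivity

A noisy observation that receives weight does not guarantee a positive floor. Grow a stump with $s=1$ on the full sample
$$X=(1,1,2,3),\qquad Y=(Y_1,3,0,4),\qquad x=2,$$
where $Y_1$ is uniform on $\{3,13\}$. If $Y_1=3$, the cuts at $1.5$ and $2.5$ have residual sums of squares $8$ and $6$, so the leaf of $x$ contains the outcomes $3,3,0$. If $Y_1=13$, the sums are $58$ and $278/3$, so the leaf contains $0,4$. The prediction is $2$ in both cases. Thus $C_T(x)=0$, although $Y_1$ is noisy and receives weight with probability $1/2$.

**Proposition 1** (Positivity under adaptive weights). *A CART forest has $C_T(x)>0$ under either of the following conditions.*

*(a) Some $Y_i$ has a law without atoms, and $\mathbb P(W_i(x;\theta)>0\mid X)>0$.*

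*(b) $Y_i=\mu(X_i)+\varepsilon_i$, with independent, identically distributed, nondegenerate errors.*

*In (a), no law with an atom can be allowed.*

*Proof.* For a fixed vector $w$ with $w_i>0$, the variable $w^\top Y$ has no atoms under (a). Since $\bar W$ takes finitely many values, $\mathbb P(f=c,\ \bar W_i>0)=0$ for every $c$. As $\mathbb P(\bar W_i>0)>0$, the forest is not almost surely constant.

For (b), suppose first that the error law has two atoms $e\ne e'$. The error vectors $e\mathbf 1$ and $e'\mathbf 1$ both have positive probability, and they give different predictions by (1). Otherwise the law has at most one atom, and with positive probability no error equals it. Conditional on that event the errors are independent and atomless, so (a) applies.

Finally, let $Y_2$ have any law with an atom at $e$. Take $Y_1\equiv e$, $X=(0,1)$, $x=0$, $m=2$ and $s=1$. The prediction is always $e$, while $W_2=1/2$ when $Y_2=e$. ∎

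## 4 The Smallest Floor over All Designs

### 4.1 Additive errors

For a law $G$ on $\mathbb R$, define
$$I(G)=\sup_\psi\frac{(\int\psi'\,dG)^2}{\int\psi^2\,dG},\tag{2}$$
where $\psi$ ranges over the compactly supported $C^1$ functions with $\int\psi^2dG>0$. By Huber (1981, Chapter 4, Theorem 4.2), $I(G)$ is finite exactly when $G$ has an absolutely continuous density $g$ with $\int g'^2/g<\infty$, and it then equals this integral. We set $1/\infty=0$.

**Theorem 1** (The smallest floor under additive errors).

*(i) Let $Y_i$ have law $G_i$ given $X$. For every $n$, $X$ and $x$, every CART forest satisfies*
$$C_T(x)\ \ge\ \Big(\sum_{i=1}^nI(G_i)\Big)^{-1}.$$

*(ii) Let $Y_i=\mu(X_i)+\varepsilon_i$, with independent errors from any law $G$ of finite variance. Fix $q$, $s$, $d_{\max}$ and $p_{\rm obs}\in(0,1]$, and use subsamples of size $m=\lceil p_{\rm obs}n\rceil$. Then*
$$\lim_{n\to\infty}\ n\inf_{p,\,X,\,x,\,\mu}C_T(x)=\frac1{I(G)}.$$

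*Proof of (i).* We may assume that $I=\sum_iI(G_i)$ is finite. Each $\sqrt{g_i}$ then has a weak derivative of squared $L^2$ norm $I(G_i)/4$, so
$$\big\|\sqrt{g_i(\cdot-t)}-\sqrt{g_i}\big\|_2^2\le t^2I(G_i)/4.$$
Let $\phi_t$ be the square root of the density of $Y+t\mathbf 1$. Squared Hellinger distance is subadditive over products, so $\|\phi_t-\phi_0\|_2^2\le t^2I/4$. Take $t>0$ and $c=\mathbb Ef+t/2$. By (1) and the Cauchy–Schwarz inequality,
$$t=\int(f-c)(\phi_t^2-\phi_0^2)\le\|\phi_t-\phi_0\|_2\,\|(f-c)(\phi_t+\phi_0)\|_2\le t\sqrt I\,\sqrt{C_T(x)+t^2/4}.$$
Divide by $t$ and let $t\to0$. ∎

Part (ii) is proved in Appendix A.1.

*Remark 1 (Effect of adaptivity).* With error variance $\sigma^2>0$, outcome-independent weights give $C_T(x)=\sigma^2\sum_i\bar W_i^2\ge\sigma^2/n$. Recall that $1/I(G)\le\sigma^2$, with equality only for Gaussian laws. The bound $\sigma^2/n$ therefore holds for all CART forests if and only if the errors are Gaussian. The smallest floor is asymptotically $\sigma^2/(2n)$ for Laplace errors and is $o(1/n)$ for uniform errors.

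### 4.2 Binary outcomes

The information bound says nothing about binary outcomes. Let $Y_i\sim\text{Bernoulli}(\pi_i)$ with $0<\pi_i<1$, and let $P(y)$ be the probability of $y\in\{0,1\}^n$. Put $y^*=\mathbf 1-y$, $P_0=P(\mathbf 0)$, $P_1=P(\mathbf 1)$, and
$$\Gamma=\sum_{y\ne\mathbf 0,\mathbf 1}\frac{2P(y)P(y^*)}{P(y)+P(y^*)},\qquad \beta_n=\frac{\Gamma(P_0+P_1)+4P_0P_1}{4(\Gamma+P_0+P_1)}.$$

**Theorem 2** (The smallest floor for probability forests). *For every $n\ge2$, $X$ and $x$, every CART forest satisfies*
$$C_T(x)\ge\beta_n>0.$$
*The infimum over $p$, $X$ and $x$ equals $\beta_n$ when $m=n$, $s=1$, and $q=q(p)$ tends to infinity with $p$. If every $\pi_i$ equals $\pi\le1/2$, then*
$$\beta_n^{1/n}\longrightarrow\min\Big\{1-\pi,\ 2\sqrt{\pi(1-\pi)}\Big\}.$$

The proof is in Appendix A.2. The two terms in the minimum cross at $\pi=1/5$.

*Remark 2 (A simple design with an exponentially small floor).* Let $X_i$ be the $i$th unit vector and $x=0$. Take $q=p=n$, $s=1$, $d_{\max}=\infty$, and $\pi_i=\pi<1/2$. If zeros have a strict majority in the subsample, each split removes a one and the tree predicts $0$. Therefore
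$$C_T(x)\le\mathbb P\{\mathrm{Bin}(m,\pi)\ge m/2\}\le\big(2\sqrt{\pi(1-\pi)}\big)^m.$$
The formula for $C_T(x)$ in Proposition 4 of O'Connell (2026) is always at least $\pi(1-\pi)/n$. For CART it can thus be too large by an exponential factor.

## 5 The Pointwise Floor under Sampled Designs

In a *random-cut forest*, each tree uses a uniformly drawn subset of $m\le n$ observations and splits every node containing more than $u$ of them. At each such node it draws $k$ coordinates independently of the data, with repetition allowed. For each one, it draws an independent cut uniformly between the smallest and largest values in the node. It keeps the cut with the smallest residual sum of squares, breaking ties at random. The case $m=n$ with distinct coordinates is the algorithm of Geurts, Ernst and Wehenkel (2006).

**Assumption 1** (Sampling model). The pairs $Z_i=(X_i,Y_i)$ are independent and identically distributed. The density $\lambda$ of $X_i$ on $[0,1]^p$ is bounded away from zero and infinity. The conditional laws $P_z$ of $Y_i$ given $X_i=z$ have uniformly bounded second moments. There are $\gamma>0$ and a nondegenerate law $\nu$ with bounded support such that $P_z\ge\gamma\nu$ for all $z$.

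This covers binary outcomes with probabilities bounded away from $0$ and $1$. It also covers Gaussian outcomes with bounded means and with variances bounded away from zero and infinity.

**Theorem 3** (The floor at every prediction point). *Fix $p$ and $u$, and let Assumption 1 hold. There are positive constants $c,C,m_0$ such that, for all $m_0\le m\le n$, all $1\le k\le m$ and every $x\in[0,1]^p$,*
$$c\,\varrho^{\,u}\ \le\ \mathbb E\,C_T(x)\ \le\ C\,\frac mn(\log m)^{p-1},\qquad \varrho=\frac mn\,k^{-2p}(\log m)^{-(4u+6)p}.$$
*If $u=1$, then also*
$$\mathbb P\{C_T(x)<c\varrho\}\le\frac1{\log m}+C\,\frac mn\,k^{2p}(\log m)^{11p}.$$

The proof is in Appendix A.3. Its main tool is a function of small norm that acts like a point mass at $x$ on the boxes the tree can distinguish. This function is a continuous analogue of the hyperbolic-cross construction of Smolyak (1963).

*Remark 3 (Design interpretation).* Fix $k$. For fully grown trees, the expected floor is $m/n$ up to logarithms. If $m/n$ is bounded below, then for any fixed leaf size the mean squared error cannot decay polynomially at any point, however many trees are used.

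*Remark 4 (Small leaves alone are insufficient).* Call an observation a *potential nearest neighbor* of $x$ if the rectangle it spans with $x$ contains no other observation (Lin and Jeon, 2006). An unrestricted splitting rule can isolate $x$ with any such neighbor, and so can choose one with outcome $0$ whenever one exists.

Take $p=2$, $m=n$, uniform covariates and independent fair binary outcomes. Some quadrant at $x$ contains $N\ge n/4$ points. Its potential nearest neighbors are the records of a random permutation, so
$$\mathbb E\,C_T(x)\le\prod_{j\le N}\Big(1-\frac1{2j}\Big)\le\frac2{\sqrt n}.$$
A pointwise logarithmic bound must therefore use some property of the splitting rule.

## 6 Discussion

Theorems 1 and 2 identify what can be guaranteed without assumptions on the design. Their lower bounds cover the bootstrap, while attainment is proved for the subsampling schemes stated. The extremal designs have many coordinates, and the design for Theorem 1 also has large mean differences. They show that the bounds cannot be improved in general, and they are not intended as models of typical data.

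Theorem 3 concerns sampled designs, but we have not optimized its logarithmic exponent. Its proof uses the randomness of the cuts and does not cover exhaustive CART search. We do not know whether exhaustive search has a logarithmic floor at every point when $p\ge2$.

## 7 Conclusion

Outcome-dependent weights can cancel noise, and for CART the extent of this cancellation can be determined. Over all designs, the smallest covariance floor is $(1/I(G)+o(1))/n$ for additive errors and exactly $\beta_n$ for binary outcomes. With sampled covariates and a fixed number of random cuts per node, the expected floor of fully grown trees is within logarithmic factors of the training fraction at every point.

## Appendix A: Proofs

### A.1 Proof of Theorem 1(ii)

We may assume that $G$ has mean zero. Fix a compactly supported $C^1$ function $\psi$ with $\mathbb E\psi'(\varepsilon_1)=1$. By part (i) and (2), it suffices to prove
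$$\limsup_n\ n\inf C_T(x)\le\mathbb E\psi(\varepsilon_1)^2.\tag{3}$$
Steps 1–3 keep $n$ large and fixed while an integer parameter $H$ tends to infinity. Steps 4 and 5 let $n$ grow.

**Step 1: The means and the coordinates.** Let $K=\lceil n^{2/3}\rceil$. Take equally spaced points $c_0<\dots<c_K$ spanning a fixed interval that contains the support of $\psi$. Put $w_k=\psi(c_k)-\psi(c_{k-1})$, which is $O(1/K)$.

Choose integers $a,b$ with $a+b=m-1$ and $a-b\in\{1,2\}$, and set
$$\kappa_j=\{j(j+1)\}^{-1/2},\qquad D=a\kappa_a+b\kappa_b,\qquad d_k=\frac{Dc_k}{\kappa_a-\kappa_b}.$$
Designate $K$ observations as *controls* and two as the left and right *anchors*. Their means are, respectively,
$$\mu_k=d_k-\sqrt H,\qquad \mu_-=-\frac H{\kappa_a}+\sqrt H,\qquad \mu_+=\frac H{\kappa_b}+(K-1)\sqrt H-\sum_{l=1}^Kd_l .$$
The other $N=n-K-2$ observations are *regular* and have mean zero.

A *test coordinate* is indexed by a triple $(i,k,L)$. Here $i$ is regular and $1\le k\le K$. The set $L$ consists of the left anchor, control $k$, and any subset of the regular observations other than $i$. Let $R$ be the complement of $L\cup\{i\}$. The coordinate equals $0$ on $L$, $1$ at $i$, and $2$ on $R$. Its value at $x$ is $1$ if $w_k\ge0$, and $0$ otherwise. By construction,
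$$\sum_{j\in L}\mu_j=-H/\kappa_a+d_k,\qquad\sum_{j\in R}\mu_j=H/\kappa_b-d_k.\tag{4}$$

**Step 2: A stump on one test coordinate.** Fix the errors and a subsample $S$, and let $T$ be the prediction of the stump. Put $a'=|L\cap S|$ and $b'=|R\cap S|$. If there are two admissible cuts, then $i\in S$. Comparing residual sums of squares shows that $i$ joins $R$ when
$$\Delta=\kappa_{a'}\Big|\sum_{j\in L\cap S}(Y_j-Y_i)\Big|-\kappa_{b'}\Big|\sum_{j\in R\cap S}(Y_j-Y_i)\Big|$$
is positive, and joins $L$ when it is negative.

Call $(S,L)$ *active* if $a'=a$ and $S$ contains $i$, both anchors and all controls. For an inactive pair, $T/H$ has a limit that does not depend on the errors. If $S$ contains no anchor, the limit is $0$. Otherwise the root is impure for large $H$, and the partition is eventually independent of the errors in each of the following cases.

- There is at most one admissible cut, so no comparison is made.
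- There are two cuts and exactly one anchor. Then only one term of $\Delta$ has order $H$.
- There are two cuts, both anchors, and $a'\ne a$. Then $\Delta/H\to\kappa_{a'}/\kappa_a-\kappa_{b'}/\kappa_b$. This is nonzero because $a'+b'=a+b$ and $\kappa_j$ is strictly decreasing.
- There are two cuts, both anchors, $a'=a$, and some control is missing. Each missing control raises one sum in (4) by $\sqrt H+O(1)$, so $\Delta\to-\infty$.

For an active pair, both cuts are admissible because $n$ is large. For large $H$, (4) gives
$$\Delta=D(\varepsilon_i-r-c_k),\qquad r=\frac1D\Big(\kappa_a\sum_{j\in L\cap S}\varepsilon_j+\kappa_b\sum_{j\in R\cap S}\varepsilon_j\Big).$$
Let $\xi_{ik}$ equal $1$, $1/2$ or $0$ according as $\varepsilon_i-r-c_k$ is positive, zero or negative. After averaging over ties, $T/H$ converges to a constant plus $J_k\xi_{ik}$, where
$$J_k=\frac1{\kappa_a(a+1)}+\frac1{\kappa_b(b+1)}\ \text{ if }w_k\ge0,\qquad J_k=-\frac1{\kappa_a\,a(a+1)}\ \text{ if }w_k<0 .$$
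In particular, $w_k/J_k\ge0$.

**Step 3: The forest.** Let $\alpha$ be the probability of activity when $S$ and $L$ are independent and uniform. It is positive for large $n$ and does not depend on $(i,k)$. Set
$$\omega_k=\frac{w_k}{J_k\,N\,\alpha\,2^{N-1}}.$$
Use $p=H^2$ coordinates. Include $\lfloor\omega_kH/q\rfloor$ copies of each test coordinate $(i,k,L)$. Include one coordinate with $n$ distinct values, so that the prescribed means are a function of the covariates. Make all remaining coordinates constant.

Draw the candidate sets along the path of $x$ in advance. With probability $1-O(1/H)$, the root is offered only constant coordinates and the tree returns the subsample mean. With probability $(\omega_k+o(1))/H$, the only nonconstant candidate at the root is a copy of $(i,k,L)$ and the next node is offered only constant coordinates. The prediction is then that of Step 2. All other possibilities have total probability $O(H^{-2})$. None of these probabilities depends on $S$ or the errors.

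Every prediction is bounded by $C_n(H+\max_j|\varepsilon_j|)$, where $C_n$ does not depend on $H$. By dominated convergence, $f$ minus a deterministic constant therefore converges in $L^2$ to
$$F=\bar\varepsilon+\frac1N\sum_{i\text{ regular}}\ \sum_{k=1}^Kw_k\,\mathbb E_{S,L}[\xi_{ik}\mid\text{active}],$$
where $\bar\varepsilon$ is the mean of all $n$ errors. Hence $\inf C_T(x)\le\operatorname{Var}F$.

**Step 4: Recovering $\psi$.** Let $\bar\varepsilon_S$ be the mean error in $S$. Both $\kappa_a/D$ and $\kappa_b/D$ equal $1/m+O(m^{-2})$. Uniformly in $k$ and $L$, it follows that
$$|r-\bar\varepsilon_S|\le e_{iS}:=\frac Cm\Big(|\varepsilon_i|+\frac1m\sum_{j\in S}|\varepsilon_j|\Big).$$
Thus $\xi_{ik}=\mathbf 1\{\varepsilon_i-\bar\varepsilon_S>c_k\}$ unless $c_k$ is within $e_{iS}$ of $\varepsilon_i-\bar\varepsilon_S$. There are $O(1+Ke_{iS})$ such indices $k$. Also, $\sum_kw_k\mathbf 1\{t>c_k\}=\psi(t)+O(1/K)$ uniformly in $t$.

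Given activity, $S$ is uniform among the subsamples containing $i$, the anchors and the controls. Now let $\mathbb E_S$ denote the average over all subsamples containing the anchors and controls, and let $S'$ be the regular part of $S$. Averaging over $i$ gives
$$F=\bar\varepsilon+\mathbb E_S\Big[\frac1{|S'|}\sum_{i\in S'}\psi(\varepsilon_i-\bar\varepsilon_S)\Big]+O_{L^2}(K^{-1}+m^{-1}).\tag{5}$$

**Step 5: The variance.** The bracket in (5) equals
$$\frac1{|S'|}\sum_{i\in S'}\psi(\varepsilon_i)-\bar\varepsilon_S+\bar\varepsilon_S\Big(1-\frac1{|S'|}\sum_{i\in S'}\int_0^1\psi'(\varepsilon_i-t\bar\varepsilon_S)\,dt\Big).$$
The factor in parentheses is bounded. It tends to zero in probability by the law of large numbers and the uniform continuity of $\psi'$. Since $G$ has finite variance, $m\bar\varepsilon_S^2$ is uniformly integrable. The last term is therefore $o(n^{-1/2})$ in $L^2$. Its law does not depend on $S$, so the same bound holds for its average over $S$.

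The variable $\bar\varepsilon-\mathbb E_S\bar\varepsilon_S$ has coefficients $O(1/n)$ on $K+2$ errors and $O(K/n^2)$ on the others. Its variance is $o(1/n)$. Consequently
$$F=\frac1N\sum_{i\text{ regular}}\psi(\varepsilon_i)+o_{L^2}(n^{-1/2}).$$
Thus $n\operatorname{Var}F\to\operatorname{Var}\psi(\varepsilon_1)$, which proves (3). ∎

### A.2 Proof of Theorem 2

**Step 1: The lower bound.** Put $F=f-1/2$. By (1), $F(y^*)=-F(y)$, and clearly $F(\mathbf 1)=1/2$. Fix $c\in\mathbb R$ and a pair $\{y,y^*\}$ of nonconstant vectors. Then
$$P(y)(F(y)-c)^2+P(y^*)(F(y)+c)^2\ge\frac{4P(y)P(y^*)}{P(y)+P(y^*)}\,c^2,$$
with equality at
$$F(y)=c\,\frac{P(y)-P(y^*)}{P(y)+P(y^*)}.\tag{6}$$
Summing over pairs gives
$$\mathbb E(F-c)^2\ge\Gamma c^2+P_1(1/2-c)^2+P_0(1/2+c)^2.$$
The right side has minimum $\beta_n$, attained at $c=(P_1-P_0)/\{2(\Gamma+P_0+P_1)\}$. Since $C_T(x)=\min_c\mathbb E(F-c)^2$, the lower bound follows.

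**Step 2: Attainment.** The minimizing $c$ has $|c|\le1/2$. Hence (6), together with $F(\mathbf 1)=-F(\mathbf 0)=1/2$, defines a function $f_\circ=F+1/2$ with values in $[0,1]$ and variance at most $\beta_n$.

Choose one representative $y$ from each nonconstant pair, and include $M$ coordinates whose training values are $y_1,\dots,y_n$. Give $x$ the value $1$ in $\lfloor Mf_\circ(y)\rfloor$ of these coordinates and $0$ in the others.

If $Y\in\{y,y^*\}$, exactly these $M$ coordinates give zero residual sum of squares. As $M\to\infty$ we have $q\to\infty$, so at least one of them is offered at the root with probability tending to one. By symmetry, the selected coordinate is then uniform among them, and both children are pure. Thus $f(y)\to f_\circ(y)$ and $f(y^*)\to1-f_\circ(y)=f_\circ(y^*)$. It follows that $C_T(x)\to\beta_n$.

**Step 3: The exponent.** A harmonic mean is at most the corresponding geometric mean, so $\Gamma\le(2\sqrt{\pi(1-\pi)})^n$. The vectors with $\lfloor n/2\rfloor$ ones give the reverse inequality up to a factor of order $\sqrt n$. In particular $P_1=\pi^n=o(\Gamma)$. Therefore $\beta_n$ is within constant factors of $\min\{\Gamma,(1-\pi)^n\}$. ∎

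### A.3 Proof of Theorem 3

Write $\Lambda=\log m$ and take $m$ large. Constants depend only on $p$, $u$ and the quantities in Assumption 1. We repeatedly use the following bound for independent uniform variables on $[0,1]$:
$$\mathbb P(U_1\cdots U_p\le t)=t\sum_{j<p}\frac{\log^j(1/t)}{j!}\le t\,(1+\log(1/t))^{p-1}\qquad(0<t\le1).\tag{7}$$

**Step 1: Second moments and the upper bound.** An observation in the leaf of $x$ has at most $u-1$ others in the rectangle it spans with $x$. For an observation at $z$, a binomial tail bound shows that this has probability at most $C\exp(-cm\prod_l|z_l-x_l|)$. Integrating with (7), the expected number of observations with this property is at most $C\Lambda^{p-1}$. This is the neighbor count of Lin and Jeon (2006).

The property depends only on the covariates, and $T^2$ is at most the sum of $Y_j^2$ over these observations. Hence
$$\mathbb ET^2\le C\Lambda^{p-1}.\tag{8}$$
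The same argument proves (8) when $u$ observations are held fixed with bounded outcomes.

The forest is a U-statistic of order $m$ whose kernel $\bar T$ is the tree averaged over its cuts and ties. The variance of a U-statistic is at most $m/n$ times that of its kernel (Hoeffding, 1948). Since $\mathbb E\,C_T(x)\le\operatorname{Var}f$, the upper bound follows.

**Step 2: A substitute for a point mass.** By reflecting coordinates, assume $x_l\le1/2$ for every $l$. Put $Q=\prod_l(x_l,1]$ and $V(z)=\prod_l(z_l-x_l)$. Set
$$b=(2u+1)p,\qquad\delta=\Lambda^{-b-p},\qquad\tau=k^{-2p}\Lambda^{-b-2p},\qquad v=2^{-p}\delta\tau/m .$$
Fix a smooth function $\Phi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define
$$h(z)=\partial_1\cdots\partial_p\,\Phi(V(z)/v)\quad\text{on }Q,$$
and $h=0$ elsewhere. With $t=V/v$, we have $h=V^{-1}(t\,d/dt)^p\Phi(t)$. Thus $|h|\le Cv^{-1}\mathbf 1\{V\le v\}$, and (7) gives
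$$\|h\|_1\le C\Lambda^{p-1},\qquad\|h\|_2^2\le C\Lambda^{p-1}/v\le C\,m\,k^{2p}\Lambda^{(4u+6)p-1}.\tag{9}$$

The integral of $h$ over a box in $Q$ is the alternating sum of $\Phi(V/v)$ over its corners. Suppose every corner has $V=0$ or $V\ge v$. Then this sum factorizes over the coordinates, and
$$\int_{\rm box}h=\begin{cases}1&\text{if the lower corner is }x,\\0&\text{otherwise.}\end{cases}\tag{10}$$
In particular, $\int h=1$.

**Step 3: The boxes a tree can distinguish.** Fix $u$ *planted* observations $(z_a,y_a)$, with $z_a\in Q$ and $y_a$ in the support of $\nu$. Add $m-u$ independent *background* observations. Write $T(z,y)$ for the prediction and $\bar y$ for the mean of the planted outcomes.

Generate each candidate cut on the path of $x$ by rejection. That is, draw independent uniform proposals on $[0,1]$ until one has observations of the node on both sides. This gives the required distribution. Call a node on the path *live* if it is split and contains a planted observation. The live nodes form a nonempty initial segment of the path.

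Fix $y$, the background and all randomization. The computation now depends on $z$ only through comparisons of planted coordinates with proposals at live nodes. Up to a null set, $Q^u$ is therefore a countable disjoint union of products of $u$ boxes, one product for each possible record of comparisons. The prediction is constant on each product.

Let $c_l$ be the minimum of $1/2$ and the distances from $x_l$ to all proposals examined in coordinate $l$ at live nodes. Call the record *good* if $\prod_lc_l\ge v$.

For a good record, each box endpoint in coordinate $l$ either equals $x_l$ or is at least $c_l$ from it. Thus (10) applies to all $u$ boxes. If one of them has lower corner different from $x$, then $\prod_ah(z_a)$ integrates to zero over the product. Otherwise no cut separates a planted observation from $x$. The leaf has at most $u$ members, so it consists exactly of the planted observations and $T=\bar y$.

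In both cases a good record contributes zero to $\int(T-\bar y)\prod_ah(z_a)\,dz$. By Fubini's theorem, the Cauchy–Schwarz inequality and (8),
$$\Big|\int\mathbb ET(z,y)\prod_ah(z_a)\,dz-\bar y\Big|\le C\,\|h\|_1^u\,\Lambda^{(p-1)/2}\,\sup_z\mathbb P_{z,y}(\text{not good})^{1/2}.\tag{11}$$

**Step 4: Records are usually good.** Fix $z$ and $y$. By (7), outside an event of probability $C\delta\Lambda^{p-1}$,
$$\prod_l|X_{jl}-z_{al}|\ge\delta/m$$
for all background indices $j$ and planted indices $a$. Condition on a background with this property. A live node has more than $u$ members, so it contains observations of both kinds. The product of its $p$ coordinate ranges is therefore at least $\delta/m$.

We first bound the number of live nodes. At any split, with conditional probability at least $1/2$, all $k$ cuts have relative positions in $[1/(4k),1-1/(4k)]$. Whichever cut is selected, the product of the ranges is then multiplied by at most $1-1/(4k)$. This product starts at no more than $1$ and never increases. So there are at most $4k\log(m/\delta)\le8k\Lambda$ such splits before the last live node. With $D=\lceil32k\Lambda\rceil$, a binomial tail bound gives
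$$\mathbb P(\text{more than }D\text{ live nodes})\le e^{-D/8}\le m^{-4}.$$

Next, number the candidates along the path. Suppose candidate $j$ belongs to a live node and uses coordinate $l$, in which that node has range $R_j$. Let $\rho_j$ be the distance from $x_l$ to the nearest proposal examined for this candidate, and put $\xi_j=\min(1,2\rho_j/R_j)$. Put $\xi_j=1$ for all other $j$.

The expected number of proposals for candidate $j$ is $1/R_j$. Each lies within $tR_j/2$ of $x_l$ with probability at most $tR_j$. Wald's identity therefore gives
$$\mathbb P(\xi_j\le t\mid\text{past})\le t\qquad(0<t<1).$$
By successive conditioning, the upper bound in (7) holds for the product of any $p$ of the $\xi_j$ with fixed distinct indices.

Let $R_l^*$ be the coordinate ranges at the last live node. Ranges do not increase along the path. Thus $c_l$ is at least $R_l^*/2$ times the smallest $\xi_j$ among candidates in coordinate $l$, where an empty minimum is $1$. Also $\prod_lR_l^*\ge\delta/m$. If there are at most $D$ live nodes and the record is not good, then some $p$ of $\xi_1,\dots,\xi_{kD}$ must have product less than $\tau$. Since $k\le m$ implies $\log(1/\tau)\le C\Lambda$,
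$$\mathbb P_{z,y}(\text{not good})\le C\delta\Lambda^{p-1}+m^{-4}+C(kD)^p\tau\Lambda^{p-1}\le C\Lambda^{-b-1}.$$
Substituting this and (9) into (11) gives, uniformly in $y$,
$$\int\mathbb ET(z,y)\prod_ah(z_a)\,dz=\bar y+O(\Lambda^{-u-1}).\tag{12}$$

**Step 5: The expected floor.** Define
$$g(z,y)=\frac{h(z)}{\lambda(z)}\,\frac{d\nu}{dP_z}(y),\qquad g_0(z,y)=g(z,y)\Big(y-\int t\,d\nu(t)\Big).$$
Then $\mathbb Eg(Z_1)=1$ and $\mathbb E[g_0(Z_1)\mid X_1]=0$. Since $d\nu/dP_z\le1/\gamma$ and $\nu$ has bounded support, both functions are bounded by $C|h(z)|$. By (12),
$$\mathbb E\Big[\bar T(Z_1,\dots,Z_m)\,g_0(Z_1)\prod_{a=2}^ug(Z_a)\Big]=\frac{\operatorname{Var}(\nu)}u+O(\Lambda^{-u-1}).$$
Expand each $g$ as $1+(g-1)$. By symmetry of $\bar T$, there is a $j\in\{1,\dots,u\}$ for which
$$\eta_j=\mathbb E\Big[\bar T\,g_0(Z_1)\prod_{a=2}^j(g(Z_a)-1)\Big]$$
satisfies $|\eta_j|\ge c$. For this $j$, let
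$$A=\sum g_0(Z_{i_1})\prod_{a=2}^j(g(Z_{i_a})-1),$$
where the sum is over ordered tuples of distinct indices in $\{1,\dots,n\}$.

Conditional independence gives $\mathbb E[A\mid X]=0$. Terms with different index sets are orthogonal, so $\mathbb EA^2\le C(n\|h\|_2^2)^j$. A term is also orthogonal to every tree whose subsample omits one of its indices. Hence
$$\mathbb E[fA]=m(m-1)\cdots(m-j+1)\,\eta_j.$$
Apply the Cauchy–Schwarz inequality to $f-\mathbb E[f\mid X]$ and $A$. Using (9) and $\varrho\le1$,
$$\mathbb E\,C_T(x)\ge\frac{(\mathbb E[fA])^2}{\mathbb EA^2}\ge c\Big(\frac{m^2}{n\|h\|_2^2}\Big)^j\ge c(\Lambda\varrho)^j\ge c\varrho^u .$$

**Step 6: The probability bound.** Let $u=1$, so that $A=\sum_ig_0(Z_i)$ and $\eta_1\ge c$. The variable $\mathbb E[fA\mid X]$ is a U-statistic in the covariates, with mean $m\eta_1$ and kernel
$$\Psi=\mathbb E\Big[\bar T\sum_{i\le m}g_0(Z_i)\ \Big|\ X_1,\dots,X_m\Big].$$
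Let $N$ count the potential nearest neighbors of $x$ among these $m$ covariates, and let $N_{-i}$ be the count after deleting $X_i$. Then $N\le1+N_{-i}$, and the conditional Cauchy–Schwarz inequality gives
$$\Psi^2\le CN\sum_{i\le m}h(X_i)^2\le C\sum_{i\le m}(1+N_{-i})\,h(X_i)^2 .$$
By Step 1, $\mathbb E\Psi^2\le Cm\Lambda^{p-1}\|h\|_2^2$. Hoeffding's variance bound and Chebyshev's inequality now yield
$$\mathbb P\big\{\mathbb E[fA\mid X]<m\eta_1/2\big\}\le\frac{C\Lambda^{p-1}\|h\|_2^2}{n}\le C\,\frac mn\,k^{2p}\Lambda^{11p}.$$
By Markov's inequality, $\mathbb E[A^2\mid X]\le C\Lambda n\|h\|_2^2$ outside an event of probability $1/\Lambda$. Outside both exceptional events,
$$C_T(x)\ge\frac{\mathbb E[fA\mid X]^2}{\mathbb E[A^2\mid X]}\ge\frac{c\,m^2}{\Lambda\,n\,\|h\|_2^2}\ge c\varrho .\qquad∎$$
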